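\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Mr}{\mathcal{M}_{\mathbf{r}}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\la}{\mathsf{a}}
\newcommand{\lb}{\mathsf{b}}
\newcommand{\lc}{\mathsf{c}}

\title{Gradient complexity of the Riemannian Hessian\\ for tensors with fixed tensor-train rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

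\begin{document}
\maketitle

\begin{abstract}
On the manifold of tensors with fixed tensor train (TT) rank, one can apply the Riemannian Hessian through the exact formula of Psenka and Boumal, or approximate it with differences of Riemannian gradients. In a linear space, one additional gradient gives a Hessian-vector product of a quadratic cost exactly. We show that on the TT manifold the price is linear in the order $d$. We consider deterministic, adaptive schemes which query the cost and its Riemannian gradient anywhere on the manifold. For quadratic costs, $2d-1$ additional queries always give the product exactly. If the modes are large enough, then at almost every point and direction $2d-2$ queries do not, and the best worst-case error with $q\le 2d-2$ queries at noise level $\delta$ is of order $\delta^{q/(q+1)}$. Next, for every rank $r\ge2$ and modes of size at least $r(2r-1)$, we construct a point with rapidly decaying singular values at which $\Omega(d/\log(d/\delta))$ queries are needed to do appreciably better than with none. The obstruction is a unit tangent vector whose approximation by a sum of tensors of the same TT-rank and total norm at most $K$ takes $\Theta(d/\log K)$ terms, for $K$ between a polynomial and an exponential in $d$.
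\end{abstract}

\section{Introduction}

Many high-dimensional problems ask for a tensor of order $d$ which is too large to store but is well described in the tensor train (TT) format \citep{oseledets}. It is then natural to minimize a cost $f$ over
\[
\Mr=\{X\in\R^{n_1\times\cdots\times n_d}:\operatorname{rank}_{\mathrm{TT}}(X)=\mathbf r\},
\]
which is a Riemannian submanifold of the space of all tensors. The cost is often quadratic, as in tensor completion and in linear systems.

Second-order methods on $\Mr$ need products $\Hess f(X)[V]$. \citet{psenka} derived an exact formula for them and used it in a trust-region method. They also ran that method with a finite difference of two Riemannian gradients in place of the formula, a substitution whose global convergence is studied in \citep{boumal}. Finite differences were faster in one of their experiments, and the formula did better in the worst conditioned one. This leaves a question. How much does the formula gain over the \emph{best} use of gradients? One may vary the retraction, the vector transport and the step size, use more points, or choose the points adaptively. In a linear space there is nothing to gain for quadratic $f$, since $\partial f(X+V)-\partial f(X)$ is exact.

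In this paper we answer that question for deterministic schemes which see $f$ only through its values and Riemannian gradients on $\Mr$. For quadratic costs and large enough modes, a generic Hessian-vector product is worth exactly $2d-1$ additional gradients. With fewer, classical difference formulas have the best possible order of accuracy under noise (Section~\ref{sec:generic}). At certain points with small singular values, even a rough approximation requires the number of gradients times the number of accurate digits to grow linearly with $d$ (Section~\ref{sec:small}).

We know of no earlier lower bound of this kind on $\Mr$. The balance of truncation error and noise in a given difference formula is classical; see \citep{berahas} for Hessian-vector products. Automatic differentiation \citep{novikov} and tangent-state propagation \citep{le} compute Hessian-vector products, or their Euclidean part, efficiently. Like the formula of \citet{psenka}, they use the structure of the cost, so our bounds do not apply to them.

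The closest mathematical results concern rank one. \citet{ballico} and \citet{buczynski} showed that a general tangent vector to the rank-one tensors has tensor rank $d$. Our Lemma~\ref{lem:sweep} extends the factor-by-factor elimination of \citet{ballico} to TT cores and makes it quantitative. \citet{beylkin} used difference formulas to approximate such tangent vectors with few rank-one terms, trading the number of terms against precision. Theorem~\ref{thm:sums} shows that this trade-off can be far worse as soon as the TT-rank is two. Its proof uses a log-determinant potential of the kind familiar from linear bandits \citep{abbasi}.

\section{Tensor train format and manifold structure}

We follow the notation of \citet{psenka}; see \citep{holtz,uschmajew} for the facts below. Norms of tensors are Frobenius norms, and $d\ge2$. The flattening $X^{<k>}$ has the first $k$ modes as rows and the others as columns. The TT-rank $\mathbf r=(r_1,\dots,r_{d-1})$ lists the ranks of the flattenings. We set $r_0=r_d=1$ and $r=\max_k r_k$. We assume that $\Mr$ is non-empty, that is, $r_{k-1}\le n_kr_k$ and $r_k\le n_kr_{k-1}$ for all $k$.

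A \emph{core} $U_k$ consists of $n_k$ matrices $U_k(i)\in\R^{r_{k-1}\times r_k}$. Cores $U=(U_1,\dots,U_d)$ define the tensor
\[
\varphi(U)(i_1,\dots,i_d)=U_1(i_1)\cdots U_d(i_d).
\]
The image of $\varphi$ is the set of tensors of TT-rank at most $\mathbf r$. The \emph{minimal} cores, those with $\varphi(U)\in\Mr$, form an open set of full measure, on which $\varphi$ is a submersion onto $\Mr$. Hence the tangent vectors at $X=\varphi(U)\in\Mr$ are the tensors
\begin{equation}\label{eq:tangent}
V=\D\varphi(U)[\delta V]=\sum_{k=1}^d\varphi(U_1,\dots,\delta V_k,\dots,U_d).
\end{equation}
We impose no gauge condition on $\delta V$. Every point of $\Mr$ has \emph{right-orthogonal} cores, meaning that $\sum_iU_k(i)U_k(i)^\top=I$ for $k\ge2$.

Let $\calP_X$ be the orthogonal projector onto $\T_X\Mr$, and let $\partial f$ be the Euclidean gradient. Then $\grad f(X)=\calP_X\partial f(X)$ and
\begin{equation}\label{eq:hess}
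\Hess f(X)[V]=\calP_X\partial^2f(X)[V]+\calP_X(\D_V\calP_X)\partial f(X).
\end{equation}
The second term, called the correction term, depends only on the normal part of $\partial f(X)$ \citep{absil}. It is the term computed in \citep{psenka}.

\section{First-order schemes for the Hessian}

Fix $X\in\Mr$, $V\in\T_X\Mr$ and a class $\calF$ of polynomial costs of degree at most $p$, where $p\ge1$.

\begin{definition}\label{def:scheme}
A \emph{query} at $Y\in\Mr$ with noise level $\delta\in[0,1]$ returns a number $\hat f$ and a vector $G\in\T_Y\Mr$ such that
\[
|\hat f-f(Y)|\le\delta(1+\|Y\|)^p,\qquad \|G-\grad f(Y)\|\le\delta(1+\|Y\|)^{p-1}.
\]
A \emph{$q$-scheme} is a deterministic procedure which knows $X$, $V$, $\calF$ and $\delta$. It queries $X$, then queries $q$ additional points of $\Mr$, each of which may depend on the earlier answers, and returns a tensor. Its \emph{error} on $\calF$ is the supremum, over $f\in\calF$ and all admissible answers, of the distance from that tensor to $\Hess f(X)[V]$. It is \emph{exact} if its error is zero for $\delta=0$.
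\end{definition}

The query points need not be close to $X$, and the scheme's own arithmetic is exact and free. The usual forward difference is a $1$-scheme, whichever retraction, transport and step size it uses. Our lower bounds are worst-case statements over $\calF$. They do not cover randomized schemes, or schemes which exploit additional structure such as the sparsity of a completion cost.

\section{Generic points}\label{sec:generic}

Let $\calF_p$ be the unit ball of any fixed norm on the polynomials of degree at most $p$. In this section, the constants $c,C>0$ may depend on the sizes, $p$, $q$, $X$, $V$ and that norm, but not on $\delta$ or on the scheme. ``Almost every $(X,V)$'' refers to the tangent bundle of $\Mr$. Proofs are in Appendix~\ref{app:generic}.

The upper bound comes from interpolation along a straight line of cores.

\begin{theorem}\label{thm:upper}
Let $X\in\Mr$ and $V\in\T_X\Mr$. For every $q\ge0$ and $\delta\in(0,1]$, some $q$-scheme has error at most $C\delta^{q/(q+1)}$ on $\calF_p$. For $q=pd-1$, some $q$-scheme is exact and has error at most $C\delta$.
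\end{theorem}

Our first main result is that neither the exponent nor the threshold can be improved.

\begin{theorem}\label{thm:lower}
Let $0\le q\le pd-2$. Assume that $n_k\ge3r-1$ for all $k$ and that $n_1>(q+2)r_1$. Then, for almost every $(X,V)$, no $q$-scheme is exact on $\calF_p$, and for every $\delta\in(0,1]$ every $q$-scheme has error at least $c\,\delta^{q/(q+1)}$. For $p=2$, this remains true on the strongly convex costs in $\calF_2$.
\end{theorem}

Thus, if $n_k\ge 3r-1$ and $n_1>pdr_1$, a generic product takes exactly $pd-1$ additional gradients. The case $p=1$ says that the correction term in \eqref{eq:hess} takes exactly $d-1$ additional calls to a routine $Y\mapsto\calP_YZ$. The case $p=2$, $q=1$ needs only $n_k>3r$. It says that every scheme with one additional gradient loses half of the digits as $\delta\to0$.

For fixed rank, the linear growth in $d$ does not require large modes.

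\begin{theorem}\label{thm:smallmodes}
Let $n=\min_kn_k\ge2$. Set $\ell=1$ if $n\ge3r-1$, and $\ell=2\lceil\log_nr\rceil+1$ otherwise. For almost every $(X,V)$ and every $q<\lfloor d/\ell\rfloor$, the vector $V$ is not a sum of $q$ tensors of TT-rank at most $\mathbf r$, and no $q$-scheme is exact on $\calF_2$.
\end{theorem}

In particular, when $n\ge3r-1$, the $d$ terms in \eqref{eq:tangent} are generically the fewest possible.

\section{Points with small singular values}\label{sec:small}

At a fixed point $X$, a single difference becomes accurate as $\delta\to0$. One might therefore hope that a few gradients of moderate precision always give a rough approximation of the Hessian. We now construct a point where they do not. Proofs are in Appendix~\ref{app:small}.

Fix $r\ge2$ and $\lambda\in(0,1/6)$. Let $\mathbf r=(r,\dots,r)$, $s=r-1$ and $D=d-1$. In this section, constants depend only on $r$ and $\lambda$. Let $L$ have the orthonormal basis $g_0,\dots,g_s,h_1,\dots,h_s$, and let $R$ have the orthonormal basis $e_0,\dots,e_s$. We call $E=L\otimes R$ a \emph{cell}. It contains the orthonormal vectors
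\[
\la=g_0\otimes e_0,\qquad \lb=\frac1{\sqrt s}\sum_{\alpha=1}^sg_\alpha\otimes e_\alpha,\qquad \lc=\frac1{\sqrt s}\sum_{\alpha=1}^sh_\alpha\otimes e_\alpha .
\]
We regard a row of $D$ cells as a tensor space of order $d$ by grouping the factors as
\[
E^{\otimes D}=L\otimes(R\otimes L)\otimes\cdots\otimes(R\otimes L)\otimes R .
\]
The $m$th flattening then cuts through the middle of cell $m$. We allow any mode sizes $n_k\ge r(2r-1)$ by padding with zeros. Writing tensor products as words, define
\begin{equation}\label{eq:example}
X=\sum_{k=0}^D\lambda^k\,\lb^k\la^{D-k},\qquad
\bar V=\sum_{1\le m\le k\le D}\lambda^{k-m}\,\lb^{m-1}\lc\,\lb^{k-m}\la^{D-k},\qquad V=\frac{\bar V}{\|\bar V\|}.
\end{equation}
Lemma~\ref{lem:example} shows that $X\in\Mr$ and $V\in\T_X\Mr$. The smallest nonzero singular value of $X^{<m>}$ is about $\lambda^m/\sqrt s$.

Let $\calF_X$ be the class of costs $f(Y)=\frac12\inner{Y-X}{H(Y-X)}$ with $H$ symmetric and $2\lambda I\preceq H\preceq I$. These costs have condition number bounded independently of $d$, and $X$ is their minimizer. The correction term vanishes there, so $\Hess f(X)[V]=\calP_XHV$. Returning $V/2$ without making any query has error at most $1/2$. Our second main result is that a scheme with too few queries can barely improve on this.

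\begin{theorem}\label{thm:noise}
Let $X,V$ be as in \eqref{eq:example}, and let $p=2$ and $\delta\in(0,1]$. There are $c,C>0$ such that:
\begin{enumerate}
\item If $(q+1)\log(d/\delta)\le c\,d$, every $q$-scheme has error at least $\frac12-3\lambda$ on $\calF_X$.
\item Some $1$-scheme has error at most $e^{Cd}\sqrt\delta$ on $\calF_X$.
\end{enumerate}
\end{theorem}

So a fixed number $q\ge1$ of additional gradients gives a small constant error with $\Theta(d)$ accurate digits, and not with fewer. With $O(\log d)$ digits, it takes $\Omega(d/\log d)$ gradients. We do not claim that this last bound is attained by a scheme. The geometric statement behind it, however, is sharp from polynomial to exponential norm budgets.

\begin{theorem}\label{thm:sums}
Let $V$ be as in \eqref{eq:example}. Consider sums $S=Y_1+\dots+Y_q$ of tensors of TT-rank at most $\mathbf r$ with $\sum_j\|Y_j\|\le K$, where $K\ge1$. There are $c,C>0$ such that:
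\begin{enumerate}
\item If $q\log(Kd)\le c\,d$, every such sum satisfies $\|V-S\|^2\ge1-2\lambda$.
\item If $K\ge Cd^4$, some such sum with $q\le2+Cd/\log K$ satisfies $\|V-S\|\le K^{-1/2}$.
\end{enumerate}
\end{theorem}

Already the case $q=2$ limits what the exact Hessian can deliver in a trust-region method: the second-order model may be reliable only within an exponentially small radius.

\begin{corollary}\label{cor:model}
Let $X,V$ be as in \eqref{eq:example} and $f(Y)=\frac12\|Y-X-V\|^2$, so that $\grad f(X)=-V$ and $\Hess f(X)=I$. Let $\Delta\in(0,1]$ satisfy $2\log(5d/\Delta)\le c\,d$, with $c$ from Theorem~\ref{thm:sums}. The second-order model at $X$ predicts a decrease of at least $\Delta/2$ within radius $\Delta$. Yet $f(X)-f(Y)\le\sqrt{2\lambda}\,\Delta$ for every $Y\in\Mr$ with $\|Y-X\|\le\Delta$.
\end{corollary}

\appendix

\section{Proofs for generic points}\label{app:generic}

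Throughout, $X=\varphi(U)$ and $V=\D\varphi(U)[\delta V]$.

\subsection{Interpolation along a line of cores}

For cores $\delta W$, put $W(t)=\D\varphi(U+t\,\delta V)[\delta W]$ and
\[
\psi(t)=\D(f\circ\varphi)(U+t\,\delta V)[\delta W].
\]
Choose $t_0>0$ so that $U+t\,\delta V$ is minimal for $|t|\le t_0$. For those $t$, the vector $W(t)$ is tangent at $\varphi(U+t\,\delta V)$, so $\psi(t)=\inner{\grad f(\varphi(U+t\,\delta V))}{W(t)}$. Differentiating gives
\begin{equation}\label{eq:psi}
\D^2(f\circ\varphi)(U)[\delta V,\delta W]=\psi'(0)=\inner{\Hess f(X)[V]}{W(0)}+\inner{\grad f(X)}{W'(0)}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $q=0$, return $0$. For $q\ge1$, query $\varphi(U+jh\,\delta V)$ for $j=0,\dots,q$, where $0<h\le t_0/q$. This gives the values $\psi(jh)$ up to $O(\delta)$, simultaneously for all $W(0)$ in an orthonormal basis of $\T_X\Mr$. Since $f\circ\varphi$ has degree at most $pd$, the polynomial $\psi$ has degree at most $pd-1$. Its coefficients are bounded over $\calF_p$.

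Differentiating the interpolant of these values gives $\psi'(0)$ up to $O(h^q+\delta/h)$. By \eqref{eq:psi}, we obtain $\Hess f(X)[V]$ to the same order. Take $h=(t_0/q)\delta^{1/(q+1)}$. If $q=pd-1$, interpolation is exact, the term $h^q$ is absent, and we take $h=t_0/q$.
\end{proof}

\subsection{Nondegenerate cores}

For a core $W_k$ and $a\in\R^{n_k}$, write $W_k[a]=\sum_ia_iW_k(i)$. In this appendix, $e_1$ is the first standard basis vector.

\begin{definition}
The pair $(U_k,\delta V_k)$ is \emph{nondegenerate} if, for every unit vector $x\in\R^{r_k}$, the linear map
\begin{equation}\label{eq:nondeg}
a\mapsto\Big(U_k[a]x,\;\; e_1^\top U_k[a](I-xx^\top)+(e_1^\top\delta V_k[a]x)\,x^\top\Big)\in\R^{r_{k-1}}\times\R^{1\times r_k}
\end{equation}
is onto.
\end{definition}

For finitely many nondegenerate pairs, compactness gives $\gamma>0$ which bounds from below the $r_{k-1}+r_k$ singular values of all these maps. For $x\ne0$, the subspace $\calK(x)=\{a:U_k[a]x=0\}$ is then nonzero and has codimension $r_{k-1}$. Moreover:
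\begin{itemize}
\item[(N1)] $\|U_k[a]x\|\ge\gamma\operatorname{dist}(a,\calK(x))\,\|x\|$ for all $a$.
\item[(N2)] Some unit vector $a\in\calK(x)$ satisfies $e_1^\top U_k[a]=0$ and $e_1^\top\delta V_k[a]x\ge\gamma\|x\|$.
\end{itemize}
Property (N1) uses the first block of \eqref{eq:nondeg}. For (N2), scale $x$ to unit norm and normalize the least-norm preimage of $(0,x^\top)$.

We can \emph{merge} consecutive modes into one. The merged core has the products of the original slices as its slices, and its variation is given by the product rule. Equation \eqref{eq:tangent} remains valid for merged cores.

\begin{lemma}\label{lem:generic}
If $n_k\ge3r-1$, almost every pair $(U_k,\delta V_k)$ is nondegenerate. If $n=\min_kn_k\ge2$, then for almost all cores the pair obtained by merging at least $2\lceil\log_nr\rceil+1$ consecutive modes is nondegenerate.
\end{lemma}

\begin{proof}
If the pair is degenerate, there are unit vectors $x$ and $(\xi,\zeta)\in\R^{r_{k-1}}\times\R^{r_k}$ such that, for every $i$,
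\[
\big\langle \xi x^\top+e_1\zeta^\top(I-xx^\top),\,U_k(i)\big\rangle+(x^\top\zeta)\,\big\langle e_1x^\top,\,\delta V_k(i)\big\rangle=0 .
\]
The two coefficient matrices cannot both vanish, since that would force $\xi=0$ and $\zeta=0$. For fixed $(x,\xi,\zeta)$, these are therefore $n_k$ independent linear conditions. The parameters $(x,\xi,\zeta)$ range over a manifold of dimension at most $3r-2<n_k$. So the degenerate pairs lie in a smooth image of a manifold of smaller dimension, which is a null set.

For merged cores, we show that $a\mapsto(U[a],\delta V[a])$ is generically onto the space of all pairs of matrices. This implies nondegeneracy. Surjectivity is a Zariski-open condition on the original cores, so one example, minimal or not, suffices.

Number all indices from $0$ and put $u=\lceil\log_nr\rceil$. In the first $u$ cores of the group, let entry $(\alpha,\alpha')$ of $U_k(i)$ be $1$ if $\alpha=n_k\alpha'+i$, and $0$ otherwise. Since $r_{k-1}\le n_kr_k$, every $\alpha$ has such a representation. These cores spell out the digits of the left rank index and reduce that index to $0$. Let the last $u$ cores do the same for the right rank index. Let $E_{\alpha\beta}$ denote a matrix unit. In the cores in between, set $U_k(0)=E_{00}$, and in one of them set $\delta V_k(1)=E_{00}$. Set all remaining slices to zero. The slices of the merged pair then include every $(E_{\alpha\beta},0)$ and every $(0,E_{\alpha\beta})$.
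\end{proof}

The map $(U,\delta V)\mapsto(X,V)$, with $U$ minimal, is a submersion onto the tangent bundle. So preimages of sets of positive measure have positive measure. Hence almost every $(X,V)$ has cores for which the conclusions of Lemma~\ref{lem:generic} hold.

\subsection{Eliminating one query per core}

We work with chains $W=(W_1,\dots,W_M)$ of cores of compatible sizes, where $r_M=1$ and $r_0$ is arbitrary.

\begin{lemma}\label{lem:sweep}
Let $(U_k,\delta V_k)$, $k=1,\dots,M$, be nondegenerate with constant $\gamma$. Let $q<M$, and let $Y^1,\dots,Y^q$ be chains of the same sizes with $\|Y^j_k[a]\|_{\mathrm{op}}\le\|a\|$ for all $j,k,a$. For every $\varepsilon\in[0,1]$, there are unit vectors $a_1,\dots,a_M$ and a number $\rho>0$ with $\rho\ge\varepsilon^q$ such that $F(W)=W_1[a_1]\cdots W_M[a_M]$ satisfies
\[
F(U)=0,\qquad\|\D F(U)[\delta V]\|\ge\gamma^M\rho,\qquad\|F(Y^j)\|\le2^q\varepsilon\rho\quad\text{for all }j.
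\]
\end{lemma}

\begin{proof}
We choose $a_M,a_{M-1},\dots,a_1$ in turn. Start with $x=1$, $v=0$ and $y_j=1$. Choosing $a_k=a$ updates the partial products simultaneously:
\[
x\leftarrow U_k[a]x,\qquad v\leftarrow U_k[a]v+\delta V_k[a]x,\qquad y_j\leftarrow Y_k^j[a]y_j .
\]
At the end, $x=F(U)$, $v=\D F(U)[\delta V]$ and $y_j=F(Y^j)$. We also keep a set $J$, initially $\{1,\dots,q\}$, and a number $\rho$, initially $1$. After $i$ elimination steps, we will have $|J|=q-i$, $\rho>0$, $\rho\ge\varepsilon^i$ and
\begin{equation}\label{eq:invariant}
\|x\|\ge\gamma^i\rho,\qquad\|y_j\|\le2^i\rho\ \ (j\in J),\qquad y_j=0\ \ (j\notin J).
\end{equation}

At core $k$, let $\calK=\calK(x)$. For $j\in J$, choose a subspace $\calK_j$ of codimension exactly $r_{k-1}$ inside the kernel of $a\mapsto Y^j_k[a]y_j$. Then $\|Y_k^j[a]y_j\|\le\operatorname{dist}(a,\calK_j)\|y_j\|$. Let $\theta_j$ be the operator norm of the difference of the orthogonal projectors onto $\calK$ and $\calK_j$. Since these subspaces have equal dimension, $\theta_j$ is the largest distance from a unit vector of either one to the other. Put $\theta=\max_{j\in J}\theta_j$, with $\theta=0$ if $J$ is empty.

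\emph{Elimination step, if $\theta>\varepsilon$.} Let $j_*$ attain the maximum, and choose a unit vector $a\in\calK_{j_*}$ with $\operatorname{dist}(a,\calK)=\theta$. Then $y_{j_*}$ becomes zero. By (N1), $\|x\|$ is multiplied by at least $\gamma\theta$. For every other $j\in J$ we have $\operatorname{dist}(a,\calK_j)\le\theta+\theta_j\le2\theta$, so $\|y_j\|$ is multiplied by at most $2\theta$. Remove $j_*$ from $J$ and multiply $\rho$ by $\theta$. The invariants are preserved.

\emph{Closing step, if $\theta\le\varepsilon$.} This case occurs after $i\le q<M$ elimination steps. Choose $a$ from (N2). Then $x$ becomes zero, and the first entry of the new $v$ is at least $\gamma^{i+1}\rho$. Since $a\in\calK$, each $\|y_j\|$ with $j\in J$ is multiplied by at most $\varepsilon$.

At each core after the closing step, choose a unit vector $a$ orthogonal to $\calK(v)$. Then $x$ stays zero, $\|v\|$ is multiplied by at least $\gamma$ by (N1), and no $\|y_j\|$ increases.
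\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take nondegenerate cores for $(X,V)$. Fix a cost $f_0$ of norm at most $1/2$; for $p=2$, take a positive multiple of $\|Y\|^2$. Run the scheme with exact answers for $f_0$, and let $Y_1,\dots,Y_q$ be the additional query points. Let $Y^j$ be right-orthogonal cores of $Y_j/\|Y_j\|$. The first core has Frobenius norm $1$, so all these cores satisfy $\|Y^j_k[a]\|_{\mathrm{op}}\le\|a\|$. Since $n_1>(q+2)r_1$, there is a unit vector $z$ with
\begin{equation}\label{eq:z}
U_1[z]=\delta V_1[z]=Y_1^1[z]=\dots=Y_1^q[z]=0 .
\end{equation}

To cores $W$ associate the chain made of $W_2,\dots,W_d$ followed by $p-1$ copies of $W_1,\dots,W_d$. The sizes are compatible because $r_0=r_d=1$. The length is $M=pd-1>q$. Apply Lemma~\ref{lem:sweep} to these chains with $\varepsilon=\delta^{1/(q+1)}$, and regard $F(W)\in\R^{r_1}$ as a function of $W_1,\dots,W_d$. Define
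\[
g(Y)=\inner{z\otimes a_1\otimes\cdots\otimes a_{d-1}}{Y}\prod_{l=1}^{p-1}\inner{a_{ld}\otimes\cdots\otimes a_{ld+d-1}}{Y}.
\]
This polynomial is homogeneous of degree $p$, its norm is bounded by a constant, and
\[
g(\varphi(W))=W_1[z]\,F(W).
\]

\emph{At the query points.} By \eqref{eq:z}, $g(Y_j)=0$. The derivative of $g$ at $\varphi(Y^j)$ along $W'=\D\varphi(Y^j)[\delta W]$ is $\delta W_1[z]F(Y^j)$. Contracting the first mode of $W'$ with $z$ gives the tensor with entries $\delta W_1[z]Y^j_2(i_2)\cdots Y^j_d(i_d)$. By right-orthogonality, its norm is $\|\delta W_1[z]\|$. Hence $\|\delta W_1[z]\|\le\|W'\|$, and by homogeneity
\[
\|\grad g(Y_j)\|\le\|F(Y^j)\|\,\|Y_j\|^{p-1}\le2^q\varepsilon\rho\,\|Y_j\|^{p-1}.
\]

\emph{At $X$.} Both $U_1[z]$ and $F(U)$ vanish, so $g(X)=0$ and $\grad g(X)=0$. Put $v=\D F(U)[\delta V]$. By \eqref{eq:psi} and \eqref{eq:z},
\[
\inner{\Hess g(X)[V]}{\D\varphi(U)[\delta W]}=\delta W_1[z]\,v .
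\]
Choose $\delta W_1(i)=z_iv^\top/\|v\|$, and set the other cores of $\delta W$ to zero. Then $\|\D\varphi(U)[\delta W]\|$ is bounded by a constant, so $\|\Hess g(X)[V]\|\ge c_1\rho$ for a constant $c_1>0$.

\emph{Conclusion.} For $\delta>0$, let $f_\pm=f_0\pm\kappa g$ with $\kappa=c_0\varepsilon^q/\rho\le c_0$. If the constant $c_0\le 2^{-q}$ is small enough, both costs lie in $\calF_p$, and they are strongly convex when $p=2$. Since $\kappa2^q\varepsilon\rho\le\varepsilon^{q+1}=\delta$, the exact answers for $f_0$ are admissible for both. The scheme thus returns the same tensor for both, and it errs by at least $\kappa c_1\rho=c_0c_1\delta^{q/(q+1)}$ on one of them. For $\delta=0$, the same argument with $\kappa=c_0$ gives a positive error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smallmodes}]
Merge the modes into $M=\lfloor d/\ell\rfloor$ groups of at least $\ell$ modes each. By Lemma~\ref{lem:generic}, we may assume that the merged pairs are nondegenerate. Let $Y_1,\dots,Y_q$ have TT-rank at most $\mathbf r$. Rescale their merged cores to meet the norm condition of Lemma~\ref{lem:sweep}, and apply that lemma with $\varepsilon=0$. The tensor $Z=a_1\otimes\cdots\otimes a_M$ is then orthogonal to $X,Y_1,\dots,Y_q$, but not to $V$. So $V\ne Y_1+\dots+Y_q$.

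Now let the $Y_j$ be the points queried by a scheme on the zero cost. The quadratic $g(Y)=\inner ZY^2$ vanishes with its Euclidean gradient at $X$ and at every $Y_j$, while $\inner{V}{\Hess g(X)[V]}=2\inner ZV^2\ne0$. The scheme cannot be exact on both $0$ and a small multiple of $g$.
\end{proof}

\section{Proofs for points with small singular values}\label{app:small}

\subsection{Preliminary definitions}

For $T\in E^{\otimes D}$ and $F\in E^{\otimes(D-m)}$, let $T\cdot F\in E^{\otimes m}$ be the contraction over the last $D-m$ cells. For $P\in E^{\otimes m}$, let $P\cdot T$ be the contraction over the first $m$ cells. For $m\ge 1$, we expand $u\in E^{\otimes m}$ as
\[
u=\sum_{\alpha=0}^su^\alpha\otimes e_\alpha,\qquad u^\alpha\in E^{\otimes(m-1)}\otimes L,
\]
and call the $u^\alpha$ its \emph{columns}.

Let $N_m$ act on the factor $L$ of cell $m$ by sending $g_\alpha$ to $h_\alpha$ for $\alpha\ge1$, and all other basis vectors to zero. It acts on mode $m$ only, has norm $1$, and sends $\lb$ to $\lc$ and $\la$ to $0$. Put
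\[
V^m=\lambda^{-m}N_mX=\sum_{k=m}^D\lambda^{k-m}\,\lb^{m-1}\lc\,\lb^{k-m}\la^{D-k},\qquad\text{so that}\qquad\bar V=\sum_{m=1}^DV^m .
\]

\begin{lemma}\label{lem:example}
We have $X\in\Mr$, $\bar V\in\T_X\Mr$, $\|X\|\le2$ and $D\le\|\bar V\|^2\le D/(1-\lambda^2)$. The nonzero singular values of $X^{<m>}$ are at least $\lambda^m/\sqrt s$.
\end{lemma}

\begin{proof}
Distinct words are orthonormal, which gives the norm bounds. Splitting at the $m$th flattening,
\[
X=\Big(\sum_{k<m}\lambda^k\lb^k\la^{m-1-k}g_0\Big)\otimes\big(e_0\la^{D-m}\big)
+\frac1{\sqrt s}\sum_{\alpha=1}^s\big(\lb^{m-1}g_\alpha\big)\otimes\Big(e_\alpha\sum_{k\ge m}\lambda^k\lb^{k-m}\la^{D-k}\Big).
\]
These $r$ terms have orthogonal left factors and orthogonal right factors, which gives the rank and the singular values. Each $I+t\lambda^{-m}N_m$ is invertible and acts on one mode. So the curve $\prod_m(I+t\lambda^{-m}N_m)X$ stays in $\Mr$, and its velocity at $t=0$ is $\bar V$.
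\end{proof}

\subsection{Upper bounds by differences over windows}

For a window $\mathcal I=\{k_0+1,\dots,k_1\}\subset\{1,\dots,D\}$ of at most $\ell$ cells, define
\[
X_{\mathcal I}=\sum_{k\ge k_0}\lambda^{k-k_0}\lb^k\la^{D-k},\qquad
X_{\mathcal I}(t)=\prod_{m\in\mathcal I}(I+t\lambda^{k_0-m}N_m)\,X_{\mathcal I}.
\]
As in Lemma~\ref{lem:example}, both tensors have TT-rank at most $\mathbf r$, and $\|X_{\mathcal I}\|\le2$. Put $\omega=2\lambda^{-\ell}\ge\sum_{m\in\mathcal I}\lambda^{k_0-m}$. For $0<t\le1/\omega$, expanding the product gives
\begin{equation}\label{eq:window}
\Big\|X_{\mathcal I}(t)-X_{\mathcal I}-t\sum_{m\in\mathcal I}V^m\Big\|\le2(e^{t\omega}-1-t\omega)\le2t^2\omega^2,\qquad\|X_{\mathcal I}(t)\|\le6 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sums}, part 2]
Choose $C$ so that $K\ge(64D)^4$ and $K\ge\lambda^{-8}$. Let $\ell\ge1$ be the largest integer with $\lambda^{-8\ell}\le K$, and let $t=8\sqrt D/K$. Then $t\omega\le1$. Split the cells into $\lceil D/\ell\rceil$ windows and set
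\[
S=\frac1{t\|\bar V\|}\sum_{\mathcal I}\big(X_{\mathcal I}(t)-X_{\mathcal I}\big).
\]
There are $2\lceil D/\ell\rceil\le2+Cd/\log K$ terms, for $C$ large enough. Their total norm is at most $8\sqrt D/t=K$. By \eqref{eq:window}, $\|V-S\|\le2\sqrt D\,t\omega^2\le64DK^{-3/4}\le K^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}, part 2]
We use the following consequence of \citep[Lemma~3.1]{budzinskiy}. If $X,Y\in\Mr$ and all nonzero singular values of the flattenings of $X$ are at least $\sigma$, then $\|\calP_X-\calP_Y\|_{\mathrm{op}}\le2(d-1)\|X-Y\|/\sigma$.

Take a single window with $\ell=D$, so that $X_{\mathcal I}=X$. Query $Y=X_{\mathcal I}(t)\in\Mr$ with $t=\sqrt\delta/\omega$. We have $\grad f(Y)=\calP_YH(Y-X)$. By \eqref{eq:window} and Lemma~\ref{lem:example},
\[
\|\grad f(Y)-t\,\calP_XH\bar V\|\le2t^2\omega^2+t\|\bar V\|\,\|\calP_Y-\calP_X\|_{\mathrm{op}}\le e^{C'd}t^2
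\]
for a constant $C'$. The noise in the answer $G$ is at most $7\delta$. So $G/(t\|\bar V\|)$ has error at most $e^{C'd}t+7\delta/t\le e^{Cd}\sqrt\delta$.
\end{proof}

\subsection{A potential for sums of tensor trains}

We turn to part 1 of Theorem~\ref{thm:sums}. The idea is as follows. To contribute to the word $\lb^{m-1}\lc\,\la^{D-m}$, a summand must carry both a run of $\lb$'s and a run of $\la$'s. These occupy $r-1$ and $1$ dimensions of its $m$th flattening, so nothing is left for $\lc$. Cancellation between summands can get around this, but only by increasing certain volumes, and those can grow only at a limited number of cells.

Deleting the padded entries does not increase ranks, norms or the distance to $V$. So we work in $E^{\otimes D}$. After multiplying by $\|\bar V\|$ and normalizing the nonzero summands, we must bound the distance from $\bar V$ to
\[
\bar S=\sum_{j=1}^q\kappa_jY_j,\qquad\|Y_j\|=1,\qquad\sum_j|\kappa_j|\le\bar K:=K\|\bar V\|,
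\]
where each $Y_j$ has TT-rank at most $\mathbf r$. Set
\[
\eta=\frac{\lambda}{20r^2},\qquad\tau=\frac{\eta}{\bar K},\qquad\mu=\frac{\tau}{2\bar K},\qquad\Lambda=\log(1+q/\mu^2).
\]

\paragraph{Exits.} The sequence $\|\lb^m\cdot Y_j\|$ starts at $1$ for $m=0$ and is nonincreasing. Let $t_j$ be the last $m\le D$ for which it is at least $\tau$, and let $F_j$ be $\lb^{t_j}\cdot Y_j$ scaled to unit norm. If $t_j<D$, we say that $j$ \emph{exits} at cell $t_j+1$.

Suppose that $j$ exits at cell $m$. The space $\{Y_j\cdot F:F\in E^{\otimes(D-m)}\}$ lies in $\operatorname{range}(Y_j^{<m>})\otimes R$, so its dimension is at most $r^2$. Let $\mathcal C_j$ be its orthogonal projection onto $(\lb^m)^\perp$. Define
\[
\mathcal N_0=\{0\},\qquad\mathcal N_m=\mathcal N_{m-1}\otimes E+\sum_{j\text{ exits at }m}\mathcal C_j ,
\]
and let $\Pi_m$ be the orthogonal projector of $E^{\otimes m}$ onto $\mathcal N_m^\perp$. By induction, $\Pi_m\lb^m=\lb^m$. If $q_m$ indices exit at $m$, then $\Pi_{m-1}\otimes I-\Pi_m$ is an orthogonal projector of rank at most $r^2q_m$.

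\paragraph{The two runs.} For $0\le m\le D$, define vectors of norm at most $1$ by
\[
u_{j,m}=\Pi_m(Y_j\cdot\la^{D-m}),\qquad
v_{j,m}=\begin{cases}\Pi_m\big(Y_j\cdot(\lb^{t_j-m}F_j)\big)&\text{if }m\le t_j,\\0&\text{if }m>t_j.\end{cases}
\]
They satisfy
\begin{equation}\label{eq:runs}
\|v_{j,m}\|\ge\tau\quad\text{for }m\le t_j,\qquad\qquad\|u_{j,m}\|\le\tau\quad\text{for }m>t_j .
\end{equation}
The first bound holds because $\inner{v_{j,m}}{\lb^m}=\|\lb^{t_j}\cdot Y_j\|$. For the second, $Y_j$ is the sum of $\lb^{t_j+1}\otimes(\lb^{t_j+1}\cdot Y_j)$, which has norm less than $\tau$, and an element of $\mathcal C_j\otimes E^{\otimes(D-t_j-1)}$, whose contraction lies in $\mathcal N_m$.

Let $A_m,B_m\colon\R^q\to E^{\otimes m}$ be given by $A_mx=\sum_jx_ju_{j,m}$ and $B_mx=\sum_jx_jv_{j,m}$.

\begin{definition}
Cell $m$ is \emph{calm} if no index exits at $m$ and, for all $x\in\R^q$,
\begin{align*}
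\|A_mx-(A_{m-1}x)\otimes\la\|^2&\le\eta^2\big(\|A_{m-1}x\|^2+\mu^2\|x\|^2\big),\\
\|B_mx-(B_{m-1}x)\otimes\lb\|^2&\le\eta^2\big(\|B_{m-1}x\|^2+\mu^2\|x\|^2\big).
\end{align*}
\end{definition}

\begin{lemma}\label{lem:count}
At most $q+(2r^2+3)\,q\Lambda/\log(1+\eta^2)$ cells are not calm.
\end{lemma}

\begin{proof}
Consider the potential
\[
\Phi_m=\log\det(I+\mu^{-2}A_m^\top A_m)+\log\det(I+\mu^{-2}B_m^\top B_m).
\]
Both matrices have their eigenvalues in $[1,e^\Lambda]$, so $0\le\Phi_m\le2q\Lambda$.

Suppose first that no index exits at $m$, so that $\Pi_m=\Pi_{m-1}\otimes I$. Contracting cell $m$ of $u_{j,m}$ with $\la$ gives $u_{j,m-1}$. Contracting cell $m$ of $v_{j,m}$ with $\lb$ gives $v_{j,m-1}$. Therefore
\[
\|A_mx\|^2=\|A_{m-1}x\|^2+\|A_mx-(A_{m-1}x)\otimes\la\|^2 ,
\]
and likewise for $B_m$ and $\lb$. So the generalized eigenvalues of $\mu^2I+A_m^\top A_m$ relative to $\mu^2I+A_{m-1}^\top A_{m-1}$ are at least $1$, and likewise for $B$. Hence $\Phi_m\ge\Phi_{m-1}$. If the cell is not calm, one of these eigenvalues exceeds $1+\eta^2$, and $\Phi_m\ge\Phi_{m-1}+\log(1+\eta^2)$.

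Suppose now that $q_m\ge1$ indices exit at $m$. We pass from $m-1$ to $m$ in three stages, during which all eigenvalues stay in $[1,e^\Lambda]$. First, set $v_{j,m-1}$ to zero for the exiting indices. By eigenvalue interlacing, this lowers the potential by at most $q_m\Lambda$. Second, advance by one cell, using $\Pi_{m-1}\otimes I$ in place of $\Pi_m$. As above, this does not lower the potential. Third, apply $\Pi_m$. This subtracts a positive semidefinite matrix of rank at most $r^2q_m$ from each Gram matrix. By interlacing, it lowers the potential by at most $2r^2q_m\Lambda$.

Since $\sum_mq_m\le q$, at most $q$ cells have an exit, and together they lower the potential by at most $(2r^2+1)q\Lambda$. The increments at the other cells thus sum to at most $(2r^2+3)q\Lambda$.
\end{proof}

\subsection{Each calm cell contributes to the error}

For $1\le m\le D$ and $T\in E^{\otimes D}$, let $\calS_mT$ be $T\cdot\la^{D-m}$ with its column $0$ set to zero. This map reads the entries of $T$ whose $R$-index in cell $m$ is nonzero and whose later cells all equal $\la=g_0\otimes e_0$. For different $m$ these sets of entries are disjoint, so
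\begin{equation}\label{eq:slices}
\|T\|^2\ge\sum_{m=1}^D\|\calS_mT\|^2 .
\end{equation}

\begin{lemma}\label{lem:calm}
If cell $m$ is calm, then $\|\calS_m(\bar V-\bar S)\|\ge1-\lambda/2$.
\end{lemma}

\begin{proof}
Let $J$ be the set of $j$ with $t_j\ge m$ and $\|u_{j,m-1}\|\ge\tau$. Fix $\alpha\in\{1,\dots,s\}$. For $j\notin J$ we have $\|u_{j,m}^\alpha\|\le\tau$. Indeed, if $t_j<m$ this follows from \eqref{eq:runs}. If $\|u_{j,m-1}\|<\tau$, note that $u_{j,m}^\alpha$ is a column of $u_{j,m}-u_{j,m-1}\otimes\la$, which has norm at most $2\eta\tau$ by calmness.

\emph{Step 1: the two runs exhaust the rank.} Let $j\in J$. All columns of $u_{j,m}$ and $v_{j,m}$ lie in the space $(\Pi_{m-1}\otimes I)\operatorname{range}(Y_j^{<m>})$, whose dimension is at most $r$. Consider the $r$ vectors
\[
\frac{u_{j,m}^0}{\|u_{j,m-1}\|},\qquad\frac{\sqrt s\,v_{j,m}^\beta}{\|v_{j,m-1}\|}\quad(\beta=1,\dots,s).
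\]
Both denominators are at least $\tau\ge\mu$. By calmness, the matrix formed by these vectors is within $2\eta\sqrt r\le1/2$, in Frobenius norm, of the matrix formed by the orthonormal vectors
\[
\frac{u_{j,m-1}}{\|u_{j,m-1}\|}\otimes g_0,\qquad\frac{v_{j,m-1}}{\|v_{j,m-1}\|}\otimes g_\beta\quad(\beta=1,\dots,s).
\]
Its smallest singular value is thus at least $1/2$, and the $r$ vectors span the whole space. Since $\|u_{j,m}^\alpha\|\le1$, we obtain
\[
u_{j,m}^\alpha=\xi_ju_{j,m}^0+\sqrt s\sum_{\beta=1}^s\zeta_{j\beta}v_{j,m}^\beta,\qquad\xi_j^2+\sum_\beta\zeta_{j\beta}^2\le4/\tau^2 .
\]

\emph{Step 2: summing over $j$.} Let $w=\Pi_m\calS_m\bar S$. Since $\Pi_m=\Pi_{m-1}\otimes I$, its column $0$ is zero and its column $\alpha$ is $w^\alpha=\sum_j\kappa_ju_{j,m}^\alpha$. Define $x,y_1,\dots,y_s\in\R^q$ by $x_j=\kappa_j\xi_j$ and $(y_\beta)_j=\kappa_j\zeta_{j\beta}$ for $j\in J$, with zero entries elsewhere. Then
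\[
\mu^2\Big(\|x\|^2+\sum_\beta\|y_\beta\|^2\Big)\le1,\qquad
\Big\|w^\alpha-(A_mx)^0-\sqrt s\sum_\beta(B_my_\beta)^\beta\Big\|\le\bar K\tau=\eta .
\]
Put
\[
\tilde w=(A_{m-1}x)\otimes g_0+\sum_{\beta=1}^s(B_{m-1}y_\beta)\otimes g_\beta .
\]
The $r$ terms of $\tilde w$ are orthogonal. Apply calmness to $x$ and to each $y_\beta$, and then the Cauchy--Schwarz inequality:
\[
\|w^\alpha-\tilde w\|\le\eta\sqrt{1+s^2}\,\big(\|\tilde w\|^2+1\big)^{1/2}+\eta\le\eta r\,(\|\tilde w\|+2).
\]
Since $\|\tilde w\|\le\|w^\alpha\|+\|w^\alpha-\tilde w\|$ and $\eta r\le1/2$, it follows that $\|w^\alpha-\tilde w\|\le2\eta r(\|w^\alpha\|+2)$. Let $Q$ project the factor $L$ of cell $m$ orthogonally onto $\operatorname{span}(h_1,\dots,h_s)$. Then $Q\tilde w=0$, so
\begin{equation}\label{eq:hpart}
\|Qw^\alpha\|\le2\eta r\,(\|w^\alpha\|+2)\qquad(\alpha=1,\dots,s).
\end{equation}

\emph{Step 3: comparison with $\bar V$.} We have $\calS_m\bar V=\sum_{i\le m}\lambda^{m-i}\lb^{i-1}\lc\,\lb^{m-i}$. Hence $\|\calS_m\bar V\|\le2$, and $Q\Pi_m\calS_m\bar V=\lb^{m-1}\lc$ has norm $1$. We may assume that $\|\calS_m(\bar V-\bar S)\|\le1$, so that $\|w\|\le3$. Then \eqref{eq:hpart} gives $\|Qw\|\le10\eta r\sqrt s\le\lambda/2$. Therefore
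\[
\|\calS_m(\bar V-\bar S)\|\ge\|Q\Pi_m\calS_m\bar V-Qw\|\ge1-\lambda/2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sums}, part 1]
Take $c\le1/2$, so that $q\le d$. Since $\bar K\le2K\sqrt d$, we have $\Lambda=O(\log(Kd))$. By Lemma~\ref{lem:count}, only $O(q\log(Kd))$ cells are not calm. This is at most $\lambda D/2$ if $c$ is small enough. By \eqref{eq:slices} and Lemmas~\ref{lem:example} and~\ref{lem:calm},
\[
\|V-S\|^2\ge\frac{\|\bar V-\bar S\|^2}{\|\bar V\|^2}\ge(1-\lambda/2)^3(1-\lambda^2)\ge1-2\lambda .\qedhere
\]
\end{proof}

\subsection{From sums to costs}

\begin{proof}[Proof of Theorem~\ref{thm:noise}, part 1]
Run the scheme with exact answers for $f_0(Y)=\frac12\|Y-X\|^2$. Let $Y_0=X,Y_1,\dots,Y_q$ be the query points, and let $\hat Y_j=Y_j/\|Y_j\|$. With $\theta=\delta/2$, let $x\in\R^{q+1}$ minimize
\[
\Big\|V-\sum_jx_j\hat Y_j\Big\|^2+\theta^2\|x\|^2,\qquad\text{and put}\qquad Z=V-\sum_jx_j\hat Y_j .
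\]
Comparison with $x=0$ gives $\|Z\|\le1$ and $\|x\|\le1/\theta$. Optimality gives $\inner Z{\hat Y_j}=\theta^2x_j$. Hence
\[
|\inner Z{\hat Y_j}|\le\theta,\qquad\inner ZV=\|Z\|^2+\theta^2\|x\|^2\ge\|Z\|^2 .
\]
We have $\sum_j|x_j|\le K:=2\sqrt{q+1}/\delta$. For $c\le1/2$, the hypothesis implies $q+1\le d$, and so $\log(Kd)\le3\log(d/\delta)$. If $c$ is also at most one third of the constant in Theorem~\ref{thm:sums}, that theorem gives $\|Z\|^2\ge1-2\lambda$.

Consider the cost
\[
f_1(Y)=f_0(Y)-\tfrac12(1-2\lambda)\inner Z{Y-X}^2,
\]
which belongs to $\calF_X$. At each query point, $|\inner Z{Y_j-X}|\le\theta(\|Y_j\|+2)\le\delta(1+\|Y_j\|)$. So the exact answers for $f_0$ are admissible for $f_1$, and the scheme returns the same tensor for both costs. However,
\[
\inner V{\Hess f_0(X)[V]-\Hess f_1(X)[V]}=(1-2\lambda)\inner ZV^2\ge(1-2\lambda)^3\ge1-6\lambda .
\]
The error is therefore at least $\frac12-3\lambda$ on one of the two costs.
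\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:model}]
The Euclidean gradient $-V$ at $X$ is tangent, so the correction term vanishes and $\Hess f(X)=I$. The step $\Delta V$ decreases the model by $\Delta-\Delta^2/2\ge\Delta/2$.

Let $Y\in\Mr$ with $\|Y-X\|\le\Delta$, and put $S=\sqrt{2\lambda}\,(Y-X)/\Delta$. This is a sum of two tensors of TT-rank $\mathbf r$ with total norm at most $5/\Delta$. By Theorem~\ref{thm:sums}, $2\inner VS\le2\lambda+\|S\|^2\le4\lambda$. Hence $f(X)-f(Y)\le\inner V{Y-X}\le\sqrt{2\lambda}\,\Delta$.
\end{proof}

\end{document}
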